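\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Cf}{\mathsf{C}^{[n,k]}_f}

\begin{document}

\title{Two Relabelings Suffice: A Short Proof of the Noncolluding PIR Capacity
  of MDS-PIR Capacity-Achieving Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study private information retrieval (PIR) of one out of $f$ independent,
  uniformly distributed files, stored on noncolluding nodes with an $[n,k]$
  linear code. Lin, Kumar, Rosnes, and Graell i Amat proved that if some list
  of information sets covers all coordinates equally often, then the PIR
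  capacity is $[1+k/n+\cdots+(k/n)^{f-1}]^{-1}$, as it is for maximum distance
  separable (MDS) codes. We give a short, self-contained proof of both
  directions, for every such code, finite field, and $f$. As in their theorem,
  the file size is a design parameter. Our protocol has no rounds: a query
  relabels the stripes of the requested file in one way and those of the other
  files in a second way, and decoding takes two steps. The converse is a single
  recursion that does not need Shearer's lemma. With one additional swap of
  indices, the protocol also attains the rate of their asymmetric Protocol~A.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.}
\cite{Chor}, asks how a user can download a file from a set of nodes so that no
node learns which file it is. The PIR rate is the file size divided by the
download, and its supremum over all protocols and file sizes is the \emph{PIR
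capacity}. For noncolluding nodes, Sun and Jafar \cite{SunJafar} found the
capacity of replicated storage. Banawan and Ulukus \cite{BanawanUlukus} found
that of a distributed storage system (DSS) encoded with a maximum distance
separable (MDS) code, known as the \emph{MDS-PIR capacity}.

Kumar, Lin, Rosnes, and Graell i Amat \cite{Kumar,LinISIT} attained the same
rate for a larger class of linear codes, which they called \emph{MDS-PIR
capacity-achieving}. The main theorem of their subsequent paper
\cite[Thm.~3]{LinITW} states that this rate is the capacity of every code in the
class. Its proof \cite[App.~A]{LinExt} has two parts. Achievability is imported
from Protocol~1 of \cite{Kumar}, which repeats a schedule of $f$ rounds, runs
through the subsets of the files, and keeps counters to match side information
between rounds. The converse combines two entropy identities adapted from
earlier work with Shearer's lemma. The later extension to private computation
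\cite{Obead} follows the same converse. Compact protocols are known for
replicated storage \cite{Blackburn,Tian} and, with responses of variable length,
for MDS codes \cite{Zhou,Zhu}, but they do not cover non-MDS codes.

In this paper, we reprove \cite[Thm.~3]{LinITW} in the same noncolluding model,
using only elementary properties of entropy. The larger simplification is in the
achievability part. We label the stripes by words with one letter per file and
one extra letter, and we attach to each node a permutation of the alphabet. For
the requested file, the query applies this permutation to the extra letter. For
all other files, it applies it to the letter of the requested file. Privacy and
the download cost are then immediate, and recovery follows from one identity. In
the converse, we track the sum of the entropies of the individual responses
instead of their joint entropy. By the definition of privacy, this sum does not
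depend on the request, which makes Shearer's lemma unnecessary. Finally, a small
change to the protocol yields the rate of the asymmetric Protocol~A
\cite[Thm.~4]{LinITW}.

Several ingredients are borrowed. Random interleaving of the files, and a
converse that conditions on one more file at each step, come from
\cite{SunJafar}. Decoding the interference as a codeword is used in
\cite{Tajeddine,BanawanUlukus}, and the independence of $k$ responses in
\cite{BanawanUlukus}. Both were carried over to lists of information sets in
\cite{Kumar,LinExt}. Sums indexed by vectors appear in the nonrecursive protocol
of \cite{Blackburn}, and padding with zero symbols in \cite{Tian,Zhou,Zhu}. Our
contribution is the pair of relabelings, which replaces the schedule of
Protocol~1, together with the shorter arrangement of the converse.

\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

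Let $\Nat{a}\triangleq\{1,\ldots,a\}$, with $\Nat{0}=\emptyset$. Throughout,
$\set{C}$ is an $[n,k]$ linear code over $\GF(q)$, $k\geq1$, with generator
matrix $\bm{G}$, and the entropy $\HH(\cdot)$ is in $q$-ary units. An
\emph{information set} is a set of $k$ coordinates whose columns in $\bm{G}$ are
linearly independent. A codeword is determined by its entries on an information
set, and for a uniformly random codeword these entries are independent and
uniform.

\subsection{System Model}

We use the model of \cite{LinITW,LinExt}. The files
$\bm{X}^{(1)},\ldots,\bm{X}^{(f)}$ are independent, uniformly distributed
$\beta\times k$ matrices over $\GF(q)$. Row $i$ of file $j$, called a
\emph{stripe}, is multiplied by $\bm{G}$ to give the codeword
$\bm{c}^{(j)}_i=(c^{(j)}_{i,1},\ldots,c^{(j)}_{i,n})$. Node $l\in\Nat{n}$ holds
$c^{(j)}_{i,l}$ for all $i$ and $j$. We write $\bm{X}^{\leq j}$ for the first
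$j$ files.

\subsection{Privacy Model}

A user who wants file $m\in\Nat{f}$ draws a tuple of queries
$(Q^{(m)}_1,\ldots,Q^{(m)}_n)$ independently of the files. Node $l$ returns a
response $A^{(m)}_l$ determined by $Q^{(m)}_l$ and its own content.

\begin{definition}
  Such a scheme is a \emph{PIR protocol} if it has the following properties.
  \begin{itemize}
  \item \emph{Privacy:} For each $l$, the joint distribution of
    $(Q^{(m)}_l,A^{(m)}_l,\bm{X}^{\leq f})$ is the same for all $m$.
  \item \emph{Recovery:} For each $m$, the $n$ queries and the $n$ responses
    determine $\bm{X}^{(m)}$.
  \end{itemize}
\end{definition}

\subsection{PIR Rate and Capacity}

\begin{definition}
  A PIR protocol that downloads $\DD$ symbols of $\GF(q)$ in total has
  \emph{PIR rate} $\beta k/\DD$. The \emph{PIR capacity} of $\set{C}$ for $f$
  files is the supremum of the rate over all $\beta$ and all PIR protocols.
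\end{definition}

The MDS-PIR capacity is the number
\begin{equation}
  \Cf\triangleq
  \Bigl[1+\frac{k}{n}+\cdots+\Bigl(\frac{k}{n}\Bigr)^{f-1}\Bigr]^{-1},
  \label{eq:capacity}
\end{equation}
which equals $(1-k/n)/(1-(k/n)^f)$ when $k<n$.

\subsection{MDS-PIR Capacity-Achieving Codes}

\begin{definition}[\cite{Kumar}]
  A \emph{PIR achievable rate matrix} $\bm{\Lambda}_{\kappa,\nu}$ for $\set{C}$
  is a binary $\nu\times n$ matrix with $\kappa$ ones in each column, such that
  the support of each row $i$ contains an information set $\set{I}_i$. The code
  is \emph{MDS-PIR capacity-achieving} if it has such a matrix with
  $\kappa/\nu=k/n$.
\end{definition}

Given such a matrix, fix $\set{I}_1,\ldots,\set{I}_\nu$ and let $\kappa_l$ be
the number of indices $i$ with $l\in\set{I}_i$. Then
\begin{equation}
  \kappa_l\leq\kappa\quad\text{and}\quad\sum_{l=1}^n\kappa_l=\nu k.
  \label{eq:count}
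\end{equation}
If $\kappa/\nu=k/n$, this forces $\kappa_l=\kappa$ for all $l$.

\section{PIR Capacity for MDS-PIR Capacity-Achieving Codes}
\label{sec:capacity}

This section contains the complete proof of the following result, which is
\cite[Thm.~3]{LinITW}.

\begin{theorem}
  \label{thm:main}
  Let $f\geq1$ files be stored on noncolluding nodes with an $[n,k]$ MDS-PIR
  capacity-achieving code. The PIR capacity of this system is $\Cf$.
\end{theorem}

In both directions, we use that each node lies in exactly $\kappa$ of the
information sets $\set{I}_1,\ldots,\set{I}_\nu$, where $\kappa/\nu=k/n$.

\subsection{Converse}

Take any PIR protocol. For $0\leq j\leq f$, put
\begin{equation*}
  \DD_j\triangleq\sum_{l=1}^n
  \HH\bigl(A^{(m)}_l\bigm|Q^{(m)}_l,\bm{X}^{\leq j}\bigr).
\end{equation*}
By privacy, $\DD_j$ does not depend on $m$. Also $\DD\geq\DD_0$, since $d$
symbols have entropy at most $d$.\footnote{The bound $\DD\geq\DD_0$ remains true
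if the length of a response depends on its query and $\DD$ is the expected
download, or if $\DD$ is taken to be $\sum_l\HH(A_l^{(m)})$. Hence
Theorem~\ref{thm:main} holds under these conventions too.}

Fix $m$, drop the superscript, and let $Q$ and $A$ be the tuples of all queries
and all responses. For any information set $\set{I}$,
\begin{align}
  \DD_{m-1}
  &\geq\HH(A\mid Q,\bm{X}^{\leq m-1})\label{eq:c1}\\
  &=\beta k+\HH(A\mid Q,\bm{X}^{\leq m})\label{eq:c2}\\
  &\geq\beta k+\sum_{l\in\set{I}}\HH(A_l\mid Q_l,\bm{X}^{\leq m}).\label{eq:c3}
\end{align}
Here \eqref{eq:c1} holds because entropy is subadditive and conditioning does
not increase it. Equality \eqref{eq:c2} is the chain rule, as $\bm{X}^{(m)}$ is
determined by $(A,Q)$ and independent of $(Q,\bm{X}^{\leq m-1})$. For
\eqref{eq:c3}, discard the responses outside $\set{I}$. Given
$(Q,\bm{X}^{\leq m})$, the code symbols of the remaining files on $\set{I}$ are
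independent and uniform. Each $A_l$ is a function of those held by node $l$, and
the function is determined by $(Q_l,\bm{X}^{\leq m})$. So the $A_l$,
$l\in\set{I}$, are conditionally independent, and the conditional law of $A_l$
depends on $Q$ only through $Q_l$.

Averaging \eqref{eq:c3} over $\set{I}_1,\ldots,\set{I}_\nu$ gives
\begin{equation*}
  \DD_{m-1}\geq\beta k+\frac{k}{n}\,\DD_m,\qquad m\in\Nat{f}.
\end{equation*}
Since $\DD_f\geq0$, we get $\DD\geq\DD_0\geq\beta k/\Cf$. \hfill\IEEEQEDclosed

\subsection{Achievability: A Protocol From Two Relabelings}
\label{sec:protocol}

If $k=n$, downloading everything has rate $1/f=\Cf$. We may therefore assume
$\kappa<\nu$.

A \emph{word} is a tuple $\bm{w}=(w_0,w_1,\ldots,w_f)\in\Nat{\nu}^{f+1}$. The
stripes of file $j\in\Nat{f}$ will be labeled by the words in
\begin{equation*}
  \set{W}_j\triangleq\{\bm{w}:w_j>\kappa\},
  \quad\text{so that}\quad\beta=(\nu-\kappa)\nu^f.
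\end{equation*}
For each node $l$, fix a permutation $\tau_l$ of $\Nat{\nu}$ with
\begin{equation}
  \tau_l(\Nat{\kappa})=\{i:l\in\set{I}_i\}.
  \label{eq:tau}
\end{equation}
Let $\tau_{l,p}$ be the map on words that applies $\tau_l$ to the letter in
position $p$. It permutes $\set{W}_j$ whenever $j\neq p$.

\emph{Queries.} To retrieve file $m$, the user draws independent, uniformly
random bijections $\pi_j\colon\set{W}_j\to\Nat{\beta}$, $j\in\Nat{f}$. The query
to node $l$ is $(\sigma_{l,1},\ldots,\sigma_{l,f})$, where
\begin{equation}
  \sigma_{l,j}=
  \begin{cases}
    \pi_m\circ\tau_{l,0} & \text{if } j=m,\\
    \pi_j\circ\tau_{l,m} & \text{if } j\neq m.
  \end{cases}
  \label{eq:query}
\end{equation}

\emph{Responses.} For each word $\bm{v}$ with $v_0\leq\kappa$, in lexicographic
order, node $l$ returns
\begin{equation}
  a_l(\bm{v})\triangleq\sum_{j\in\Nat{f}:\,v_j>\kappa}
  c^{(j)}_{\sigma_{l,j}(\bm{v}),\,l}.
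  \label{eq:response}
\end{equation}
The empty sums, those with $\bm{v}\in\Nat{\kappa}^{f+1}$, are known to be zero
and are not sent.

\emph{Privacy.} A uniformly random bijection stays uniform when composed with a
fixed permutation. Thus, whatever $m$ is, node $l$ receives $f$ independent
uniform bijections, independent of the files. It answers by the rule
\eqref{eq:response}, which does not involve $m$.

\emph{Recovery.} Put $\bm{y}^{(j)}(\bm{w})=\bm{c}^{(j)}_{\pi_j(\bm{w})}$ for
$\bm{w}\in\set{W}_j$ and $\bm{y}^{(j)}(\bm{w})=\bm{0}$ otherwise. Let
$\bm{z}(\bm{w})=\sum_{j\neq m}\bm{y}^{(j)}(\bm{w})$ be the interference. All
these vectors are codewords, and \eqref{eq:response} reads
\begin{equation}
  a_l(\bm{v})=y^{(m)}_l\bigl(\tau_{l,0}(\bm{v})\bigr)
  +z_l\bigl(\tau_{l,m}(\bm{v})\bigr).
  \label{eq:key}
\end{equation}
The first term vanishes if $v_m\leq\kappa$. The user decodes in two steps.
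\begin{enumerate}
\item Let $\bm{w}$ be a word with $w_0\leq\kappa$. For $l\in\set{I}_{w_m}$, the
  word $\bm{v}=\tau_{l,m}^{-1}(\bm{w})$ has $v_0\leq\kappa$ and, by
  \eqref{eq:tau}, $v_m\leq\kappa$. Hence $z_l(\bm{w})=a_l(\bm{v})$ is known. As
  $\set{I}_{w_m}$ is an information set, this gives $\bm{z}(\bm{w})$.
\item Let $\bm{w}\in\set{W}_m$. For $l\in\set{I}_{w_0}$, the word
  $\bm{v}=\tau_{l,0}^{-1}(\bm{w})$ has $v_0\leq\kappa$. Hence $a_l(\bm{v})$ is
  known, and so is the last term of \eqref{eq:key}, by Step~1. Their difference
  is $y^{(m)}_l(\bm{w})$. As $\set{I}_{w_0}$ is an information set, this gives
  $\bm{y}^{(m)}(\bm{w})$.
\end{enumerate}
Since $\pi_m=\sigma_{1,m}\circ\tau_{1,0}^{-1}$ is known, every stripe of
$\bm{X}^{(m)}$ is recovered.

\emph{Rate.} Each node sends $\kappa(\nu^f-\kappa^f)$ symbols, and
$n\kappa=\nu k$. Therefore
\begin{equation}
  \frac{\beta k}{\DD}
  =\frac{(\nu-\kappa)\nu^fk}{\nu k(\nu^f-\kappa^f)}
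  =\frac{1-\kappa/\nu}{1-(\kappa/\nu)^f},
  \label{eq:rate}
\end{equation}
which is $\Cf$. This proves Theorem~\ref{thm:main}. \hfill\IEEEQEDclosed

\begin{example}
  \label{ex:42}
  The binary $[4,2]$ code of \cite[Ex.~1]{Obead}, with
  \begin{equation*}
    \bm{G}=\begin{pmatrix}1&0&1&1\\0&1&1&1\end{pmatrix},
  \end{equation*}
  is not MDS. Take $\set{I}_1=\{1,3\}$ and $\set{I}_2=\{2,4\}$, so that
  $(\kappa,\nu)=(1,2)$. Then $\tau_1$ and $\tau_3$ are the identity, while
  $\tau_2$ and $\tau_4$ exchange $1$ and $2$. Table~\ref{tab:example} shows the
  responses for $f=2$ and $m=1$. Step~1 obtains $\bm{y}^{(2)}(112)$ and
  $\bm{y}^{(2)}(122)$ from the first row. Step~2 obtains the four requested
  stripes from the other two rows. The rate is $8/12=\mathsf{C}^{[4,2]}_2$.
\end{example}

\begin{table}[t]
  \centering
  \caption{Responses $a_l(\bm{v})$ in Example~\ref{ex:42}}
  \label{tab:example}
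  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{@{}ccc@{}}
    \toprule
    $\bm{v}$ & Nodes $l=1,3$ & Nodes $l=2,4$\\
    \midrule
    $112$ & $y^{(2)}_l(112)$ & $y^{(2)}_l(122)$\\
    $121$ & $y^{(1)}_l(121)$ & $y^{(1)}_l(221)$\\
    $122$ & $y^{(1)}_l(122)+y^{(2)}_l(122)$ & $y^{(1)}_l(222)+y^{(2)}_l(112)$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Asymmetric Responses: The Rate of Protocol~A}

When $\kappa/\nu>k/n$, some nodes have $\kappa_l<\kappa$. We now let these nodes
send fewer symbols, which gives a direct proof of \cite[Thm.~4]{LinITW}. This
section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}
  \label{thm:asym}
  Let $f\geq1$ files be stored on noncolluding nodes with a linear code that has
  a PIR achievable rate matrix $\bm{\Lambda}_{\kappa,\nu}$. For a suitable
  $\beta$, there is a PIR protocol of rate
  $[1+\kappa/\nu+\cdots+(\kappa/\nu)^{f-1}]^{-1}$.
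\end{theorem}

\begin{IEEEproof}
  If $\kappa=\nu$, download the whole content of the nodes in $\set{I}_1$.
  Otherwise, let $s$ be the involution on words that exchanges the letters in
  positions $0$ and $m$ if both are at most $\kappa$, and fixes all other words.
  It permutes each $\set{W}_j$ and preserves the condition $v_0\leq\kappa$.

  Change the protocol of Section~\ref{sec:protocol} as follows. Choose $\tau_l$
  with $\tau_l(\Nat{\kappa_l})=\{i:l\in\set{I}_i\}$, let node $l$ answer only
  for $v_0\leq\kappa_l$, and replace $\tau_{l,m}$ by $\tau_{l,m}\circ s$ in
  \eqref{eq:query}, and hence in \eqref{eq:key}. The privacy argument is
  unchanged.

  In Step~1, for $w_0\leq\kappa$ and $l\in\set{I}_{w_m}$, take
  $\bm{v}=s(\tau_{l,m}^{-1}(\bm{w}))$. Then $v_0=\tau_l^{-1}(w_m)\leq\kappa_l$
  and $v_m=w_0\leq\kappa$, so $z_l(\bm{w})=a_l(\bm{v})$ is again known. In
  Step~2, for $l\in\set{I}_{w_0}$, the word $\bm{v}=\tau_{l,0}^{-1}(\bm{w})$ has
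  $v_0\leq\kappa_l$, so $a_l(\bm{v})$ is known. The letter in position $0$ of
  $\tau_{l,m}(s(\bm{v}))$ is at most $\kappa$, so the interference is known from
  Step~1 and can be subtracted.

  By \eqref{eq:count}, the download is
  $\sum_l\kappa_l(\nu^f-\kappa^f)=\nu k(\nu^f-\kappa^f)$. The rate is thus given
  by \eqref{eq:rate}.
\end{IEEEproof}

\begin{example}
  The $[5,3]$ code of \cite[Ex.~1]{LinITW} has codewords
  $(x_1,x_2,x_3,x_1+x_2,x_3)$ and a matrix $\bm{\Lambda}_{2,3}$ whose row
  supports contain the information sets $\{2,3,4\}$, $\{1,4,5\}$, and
  $\{1,2,3\}$. Thus $(\kappa_1,\ldots,\kappa_5)=(2,2,2,2,1)$. For $f=2$ we have
  $\beta=9$, and node $l$ sends $5\kappa_l$ symbols. This gives the rate $27/45$
  found there.
\end{example}

\section{Comparison With the Earlier Proof}

Table~\ref{tab:comparison} lists what each proof of Theorem~\ref{thm:main}
requires. Both protocols work over every finite field, have responses of fixed
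length, and attain the capacity exactly with zero error. Neither converse
assumes linear or symmetric responses. The cost of the closed form
\eqref{eq:query} is that it uses $(\nu-\kappa)\nu^f$ stripes, while Protocol~1
uses $\nu^f$. This does not affect the capacity, whose definition leaves $\beta$
free.

\begin{table}[t]
  \centering
  \caption{Ingredients of the two proofs of Theorem~\ref{thm:main}}
  \label{tab:comparison}
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{@{}lp{3.6cm}p{2.9cm}@{}}
    \toprule
    & Proof in \cite{Kumar,LinExt} & Section~\ref{sec:capacity}\\
    \midrule
    Queries & $\kappa$ repetitions of $f$ rounds, two interference matrices,
      three counting functions & Formula \eqref{eq:query}\\
    Privacy & Symmetry between the files in each round, interleaving, and a
      final shuffle & Each query consists of $f$ uniform bijections\\
    Recovery & Side information matched between rounds, stripes counted
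      & Identity \eqref{eq:key}, used twice\\
    Download & Sum over rounds and subsets of files & Number of words\\
    Converse & Joint entropy split, request changed, entropy reassembled with
      Shearer's lemma & Steps \eqref{eq:c1}--\eqref{eq:c3} and an average\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Conclusion}

We gave a self-contained proof that, for noncolluding nodes, every MDS-PIR
capacity-achieving code has PIR capacity \eqref{eq:capacity}. The upper bound is
one recursion for a sum of single-node entropies. The matching protocol applies
one permutation per node in two positions of a word: one position selects the
information set that decodes the interference, and the other selects the
information set that decodes the requested stripe. With one extra swap, the same
construction gives the rate of Protocol~A for any PIR achievable rate matrix.

\end{document}
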